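# From Tubes to Performance: A Short Proof of the Closed-Loop Guarantees of D2PC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data to predictive control (D2PC) scheme of Balim, Carron, Zeilinger and Köhler controls linear systems with Gaussian noise, output measurements and parameters in a known ellipsoid. Given its offline design conditions and initial feasibility, its main theorem asserts recursive feasibility, chance constraint satisfaction and an average expected cost of at most $\gamma^2$. We give a short, self-contained proof. The key observation is that the robust $\mathcal H_2$ certificate defines a constant tube for the closed-loop mean and covariance, so one comparison lemma yields both the chance constraints and the cost bound. The proof also shows that the expected stage cost converges to the stationary cost of the linear controller. The chance constraints are proved for probability levels of at least $1/2$. The original statement omits this restriction, and an example shows that it cannot be dropped.

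**Keywords:** model predictive control (MPC); stochastic MPC; robust control; comparison principle

## 1 Introduction

A predictive controller built on an identified model must cope with both noise and parameter errors. D2PC [1] does so by adding an optimized input to a robust output-feedback controller. Its closed-loop guarantees are collected in [1, Thm. 2], and we know of no proof other than the original one. That proof treats constraints and performance separately. The constraints rest on three propositions and a corollary. The cost bound rests on a robust $\mathcal H_2$ theorem, a class-$\mathcal K$ bound on the value function and a summed input-to-state stability (ISS) estimate. We first recall the closest related work.

**Stochastic tube MPC:** Initializing the nominal state with its previous prediction keeps the error dynamics linear under unbounded noise [2]. This was combined with homothetic tubes and robust covariance bounds in [3], and extended to risk-averse constraints in [4]. Scalar systems that bound the prediction error are used in [5].

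**Convergence to the linear controller:** The argument that a decreasing optimal cost forces the optimized input to vanish is classical [6]. For bounded disturbances, [7] recovers the average cost of the linear controller through ISS and the Borel–Cantelli lemma. In a simulation in [2], a scheme with a purely nominal cost is seen to degenerate to linear feedback.

*Contribution:* We prove [1, Thm. 2] by applying one elementary lemma twice. No result from [1] or from robust control theory is invoked.

- Sections 2 and 3 state the system, the controller and the design conditions of [1].
- Section 4 proves the theorem under these conditions and initial feasibility. Feasibility and the cost bound hold for all probability levels, and the chance constraints for levels $p_j\ge1/2$.
- Section 5 shows that the chance constraint claim, stated in [1] for $p_j\in(0,1)$, can fail for $p_j<1/2$.
- Section 6 concludes.

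*Notation:* For $Q\succeq0$, let $\|x\|_Q^2=x^\top Qx$. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. We write $(x,u)$ for a stacked column vector, $e_i$ for a unit vector, $\mathrm{vec}$ for column stacking and $\Phi$ for the standard normal distribution function.

## 2 Problem Setup

Consider the system

$$
x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+Ew_t,\qquad y_t=Cx_t+v_t,
$$

where $x_0\sim\mathcal N(\mu_{\mathrm x,0},\Sigma_{\mathrm x,0})$, $w_t\sim\mathcal N(0,Q_{\mathrm w})$ and $v_t\sim\mathcal N(0,R_{\mathrm v})$ are mutually independent. The matrices depend affinely on the parameter. Relative to an estimate $\hat\vartheta$,

$$
[A(\vartheta),\,B(\vartheta)]=[\hat A,\,\hat B]+ED,\qquad \mathrm{vec}(D)=J\tilde\vartheta,\qquad\tilde\vartheta=\vartheta-\hat\vartheta,
$$

with $J$ known and $D\in\mathbb R^{n_{\mathrm w}\times m}$, $m=n_{\mathrm x}+n_{\mathrm u}$.

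**Assumption 1.** Known matrices $Q$, $R$ and $\Sigma_\vartheta\succ0$ satisfy $Q_{\mathrm w}\preceq Q$, $R_{\mathrm v}\preceq R$ and $\vartheta\in\Theta_\delta:=\{\vartheta:\|\vartheta-\hat\vartheta\|_{\Sigma_\vartheta^{-1}}\le1\}$.

The stage cost is $\|(x_t,u_t)\|_H^2$, where $H=\mathrm{diag}(Q_{\mathrm c},R_{\mathrm c})$, $Q_{\mathrm c}\succeq0$ and $R_{\mathrm c}\succ0$. The chance constraints are

$$
\Pr\big[h_j^\top(x_t,u_t)\le1\big]\ge p_j,\qquad p_j\in(0,1),\quad j=1,\dots,r. \tag{1}
$$

The controller is

$$
x^{\mathrm c}_{t+1}=A_{\mathrm c}x^{\mathrm c}_t+Ly_t,\qquad u_t=Kx^{\mathrm c}_t+\nu_t,\qquad x^{\mathrm c}_0=0,
$$

where the MPC chooses $\nu_t$. Put $\xi_t=(x_t,x_t^{\mathrm c})$, $G=\mathrm{diag}(I,K)$ and $s(\xi,\nu)=G\xi+(0,\nu)$, so that $(x_t,u_t)=s(\xi_t,\nu_t)$. Further, let

$$
\hat{\mathcal A}=\begin{bmatrix}\hat A&\hat BK\\LC&A_{\mathrm c}\end{bmatrix},\quad
\hat{\mathcal B}=\begin{bmatrix}\hat B\\0\end{bmatrix},\quad
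\mathcal B_{\mathrm p}=\begin{bmatrix}E\\0\end{bmatrix},\quad
\bar W=\mathrm{diag}(EQE^\top,LRL^\top),\quad Q_\xi=G^\top HG.
$$

The closed loop is $\xi_{t+1}=\mathcal A\xi_t+\mathcal B\nu_t+(Ew_t,Lv_t)$, where $\mathcal A=\mathcal A(\vartheta)$ and $\mathcal B=\mathcal B(\vartheta)$ are defined by

$$
\mathcal A\xi+\mathcal B\nu=\hat{\mathcal A}\xi+\hat{\mathcal B}\nu+\mathcal B_{\mathrm p}D\,s(\xi,\nu). \tag{2}
$$

In particular, $\mathcal A=\hat{\mathcal A}+\mathcal B_{\mathrm p}DG$. By Assumption 1, the noise term has covariance $W\preceq\bar W$. The initial state $\xi_0$ has mean $\mu_0=(\mu_{\mathrm x,0},0)$ and covariance $\Sigma_0=\mathrm{diag}(\Sigma_{\mathrm x,0},0)$.

## 3 Robust and Predictive Control

The design in this section is that of [1].

### 3.1 Robust Controller

Let $\Pi$ be the permutation matrix with $\Pi\,\mathrm{vec}(D)=\mathrm{vec}(D^\top)$, and define $J_\Delta=(I_{n_{\mathrm w}}\otimes(\Pi J)^\top)(\mathrm{vec}(I_{n_{\mathrm w}})\otimes I_m)$. Since $\mathrm{vec}(I)=\sum_ie_i\otimes e_i$, every $g\in\mathbb R^{n_{\mathrm w}}$ satisfies

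$$
J_\Delta^\top(g\otimes\tilde\vartheta)=\sum_ig_i\,(e_i^\top\otimes I_m)\,\mathrm{vec}(D^\top)=D^\top g. \tag{3}
$$

The controller is certified by matrices $\mathcal X\succ0$, $\Lambda\succ0$ and a number $\gamma>0$ such that

$$
\mathrm{tr}(Q_\xi\mathcal X)\le\gamma^2, \tag{4a}
$$

$$
\|\hat{\mathcal A}^\top a+G^\top J_\Delta^\top b\|_{\mathcal X}^2+\|a\|_{\bar W}^2+\|\mathcal B_{\mathrm p}^\top a\|_\Lambda^2-\|b\|^2_{\Lambda\otimes\Sigma_\vartheta^{-1}}<\|a\|_{\mathcal X}^2\qquad\forall(a,b)\ne0. \tag{4b}
$$

These are the hypotheses of [1, Thm. 1], with the matrix inequality written as a quadratic form.

### 3.2 MPC Formulation

**Assumption 2.** There are $\mathcal P\succ0$ and $\rho\in(0,1)$ with $\mathcal A(\vartheta)^\top\mathcal P\mathcal A(\vartheta)\preceq\rho^2\mathcal P$ for all $\vartheta\in\Theta_\delta$.

The effect of the parameter error is measured by $M(s)=(s^\top\otimes\mathcal P^{1/2}\mathcal B_{\mathrm p})J\Sigma_\vartheta^{1/2}$. Vectorization gives $\mathcal P^{1/2}\mathcal B_{\mathrm p}Ds=M(s)\Sigma_\vartheta^{-1/2}\tilde\vartheta$, so for $\vartheta\in\Theta_\delta$,

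$$
\|\mathcal B_{\mathrm p}Ds\|_{\mathcal P}\le\|M(s)\|\le\|M(s)\|_{\mathrm F}. \tag{5}
$$

The two norms of $M(s)$ are the two tube growth terms of [1] (see Appendix A). Matrices $\bar\Sigma_t$ are chosen offline such that

$$
\bar\Sigma_0=\Sigma_0,\qquad\bar\Sigma_{t+1}\succeq\mathcal A(\vartheta)\bar\Sigma_t\mathcal A(\vartheta)^\top+\bar W\qquad\forall\vartheta\in\Theta_\delta. \tag{6}
$$

The tightening constants are $c_{j,t}=\Phi^{-1}(p_j)\|G^\top h_j\|_{\bar\Sigma_t}$ and $f_j=\|G^\top h_j\|_{\mathcal P^{-1}}$.

**Assumption 3.** The set $\Omega$ and the weight $S\succeq0$ satisfy, for all $(\xi,\alpha)\in\Omega$:

- a) $\big(\hat{\mathcal A}\xi,\ \rho\alpha+\|M(G\xi)\|_{\mathrm F}\big)\in\Omega$;
- b) $h_j^\top G\xi+\alpha f_j+c_{j,t}\le1$ for all $j$ and $t$;
- c) $\|\hat{\mathcal A}\xi\|_S^2+\|\xi\|_{Q_\xi}^2\le\|\xi\|_S^2$.

In [1], $\Omega$ must also contain the origin in its interior. We do not need this.

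Starting from $(\bar\xi_0,\alpha_0)=(\mu_0,0)$, the MPC solves at each time $t$

$$
\begin{aligned}
V_t=\min\ &\sum_{i=0}^{T-1}\big(\|\bar\xi_{i|t}\|_{Q_\xi}^2+\|\nu_{i|t}\|_{R_{\mathrm c}}^2\big)+\|\bar\xi_{T|t}\|_S^2\\
\text{s.t. }\ &\bar\xi_{i+1|t}=\hat{\mathcal A}\bar\xi_{i|t}+\hat{\mathcal B}\nu_{i|t},\qquad\bar s_{i|t}=s(\bar\xi_{i|t},\nu_{i|t}),\\
&\alpha_{i+1|t}\ge\rho\alpha_{i|t}+\|M(\bar s_{i|t})\|_{\mathrm F},\\
&h_j^\top\bar s_{i|t}+\alpha_{i|t}f_j+c_{j,t+i}\le1,\qquad 0\le i<T,\quad1\le j\le r,\\
&(\bar\xi_{0|t},\alpha_{0|t})=(\bar\xi_t,\alpha_t),\qquad(\bar\xi_{T|t},\alpha_{T|t})\in\Omega.
\end{aligned} \tag{7}
$$

It then sets $\nu_t=\nu^\star_{0|t}$ and $(\bar\xi_{t+1},\alpha_{t+1})=(\bar\xi^\star_{1|t},\alpha^\star_{1|t})$.

The terminal cost is squared, as in the proof in [1]; the displayed problem there omits the exponent. As is implicit in [1], a minimizer is returned whenever (7) is feasible, and ties are broken without using measurements. No measurement enters (7), so *the sequences $\nu_t$, $\bar\xi_t$ and $\alpha_t$ are deterministic*.

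## 4 Theoretical Analysis

### 4.1 Tubes for the Mean and Covariance

Fix the true parameter. For any deterministic input sequence $\nu_t$, the state $\xi_t$ is Gaussian, and its mean and covariance obey

$$
\mu_{t+1}=\mathcal A\mu_t+\mathcal B\nu_t,\qquad\Sigma_{t+1}=\mathcal A\Sigma_t\mathcal A^\top+W. \tag{8}
$$

Call a sequence $(z_t,\beta_t,Z_t)$ of centers, radii and symmetric matrices a *tube from time $\tau$* if, for all $t\ge\tau$,

$$
\beta_{t+1}\ge\rho\beta_t+\|\mathcal Az_t+\mathcal B\nu_t-z_{t+1}\|_{\mathcal P},\qquad Z_{t+1}\succeq\mathcal AZ_t\mathcal A^\top+W. \tag{9}
$$

A tube need not contain the moments initially. The following lemma shows that it attracts them, and that it keeps them if they start inside.

**Lemma 1.** *Under Assumptions 1 and 2, every tube from time $\tau$ satisfies, for $t=\tau+k$ and $k\ge0$,*

$$
\|\mu_t-z_t\|_{\mathcal P}-\beta_t\le\rho^k\big(\|\mu_\tau-z_\tau\|_{\mathcal P}-\beta_\tau\big),\qquad\Sigma_t-Z_t\preceq\mathcal A^k(\Sigma_\tau-Z_\tau)(\mathcal A^k)^\top.
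$$

*Proof.* By (8), $\mu_{t+1}-z_{t+1}=\mathcal A(\mu_t-z_t)+(\mathcal Az_t+\mathcal B\nu_t-z_{t+1})$. The triangle inequality, Assumption 2 and (9) give the first claim for one step. Subtracting the matrix relations in (8) and (9) gives the second for one step. Now iterate. ∎

### 4.2 Closed-Loop Guarantees

**Theorem 1** (cf. [1, Thm. 2]). *Let Assumptions 1–3 and conditions (4) and (6) hold, and let (7) be feasible at $t=0$. Then:*

1. *Problem (7) is feasible for all $t\in\mathbb N$.*
2. *Every chance constraint (1) with $p_j\ge1/2$ holds for all $t\in\mathbb N$.*
3. *With $\Sigma_\infty=\sum_{k\ge0}\mathcal A^kW(\mathcal A^k)^\top$, the stationary covariance under $\nu\equiv0$,*

$$
\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\|(x_t,u_t)\|_H^2=\lim_{t\to\infty}\mathbb E\|(x_t,u_t)\|_H^2=\mathrm{tr}(Q_\xi\Sigma_\infty)\le\gamma^2.
$$

*The same holds with the spectral norm in place of the Frobenius norm in (7).*

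*Proof.* *Recursive feasibility:* Take the optimal plan at time $t$, with terminal pair $(\xi,\alpha)$. Delete its first stage, and append the input $0$ and the terminal pair $(\hat{\mathcal A}\xi,\rho\alpha+\|M(G\xi)\|_{\mathrm F})$. The retained stages keep their absolute times, and hence their constraints. The new stage and terminal pair are admissible, for either norm, by Assumption 3a–b. Thus (7) is feasible at $t+1$, and Assumption 3c gives

$$
0\le V_{t+1}\le V_t-\|\nu_t\|_{R_{\mathrm c}}^2.
$$

So $V_t$ converges, and $\nu_t\to0$ because $R_{\mathrm c}\succ0$.

*Chance constraints:* We apply Lemma 1 to $(\bar\xi_t,\alpha_t,\bar\Sigma_t)$. With $\bar s_t=s(\bar\xi_t,\nu_t)$, equation (2) gives $\mathcal A\bar\xi_t+\mathcal B\nu_t-\bar\xi_{t+1}=\mathcal B_{\mathrm p}D\bar s_t$. By (5)–(7) and $W\preceq\bar W$, this sequence is a tube from time $0$. It starts at $(\mu_0,0,\Sigma_0)$, so

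$$
\|\mu_t-\bar\xi_t\|_{\mathcal P}\le\alpha_t,\qquad\Sigma_t\preceq\bar\Sigma_t.
$$

By Cauchy–Schwarz, the Gaussian variable $h_j^\top(x_t,u_t)$ has mean at most $h_j^\top\bar s_t+\alpha_tf_j$. Its standard deviation is at most $\|G^\top h_j\|_{\bar\Sigma_t}$. Since $\Phi^{-1}(p_j)\ge0$, its $p_j$-quantile is at most $h_j^\top\bar s_t+\alpha_tf_j+c_{j,t}$, which is at most $1$ by (7).

*Cost bound:* We apply Lemma 1 to the constant sequence $(0,\varepsilon,\mathcal X)$, where $\varepsilon>0$ is arbitrary. Its radius condition in (9) reads $\|\mathcal B\nu_t\|_{\mathcal P}\le(1-\rho)\varepsilon$. This holds from some time on, because $\nu_t\to0$.

For the matrix condition, insert $b=(\mathcal B_{\mathrm p}^\top a)\otimes\tilde\vartheta$ into (4b). By (3), the first term becomes $\|\mathcal A^\top a\|_{\mathcal X}^2$. The third and fourth terms add up to $\|\mathcal B_{\mathrm p}^\top a\|_\Lambda^2\big(1-\|\tilde\vartheta\|^2_{\Sigma_\vartheta^{-1}}\big)\ge0$. Hence $\mathcal A\mathcal X\mathcal A^\top+\bar W\preceq\mathcal X$, and $(0,\varepsilon,\mathcal X)$ is a tube from some time on.

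Assumption 2 gives $\|\mathcal A^k\|=O(\rho^k)$, so $\Sigma_t\to\Sigma_\infty$ by (8). Letting $k\to\infty$ in Lemma 1 yields $\Sigma_\infty\preceq\mathcal X$ and $\limsup_t\|\mu_t\|_{\mathcal P}\le\varepsilon$. As $\varepsilon$ is arbitrary, $\mu_t\to0$. Therefore

$$
\mathbb E\|(x_t,u_t)\|_H^2=\|s(\mu_t,\nu_t)\|_H^2+\mathrm{tr}(Q_\xi\Sigma_t)\ \longrightarrow\ \mathrm{tr}(Q_\xi\Sigma_\infty)\le\mathrm{tr}(Q_\xi\mathcal X)\le\gamma^2.
$$

The averages of a convergent sequence have the same limit. ∎

*Discussion:* The shift argument is standard [2, 6]. The first application of Lemma 1 uses the same estimates as [1, Props. 3–5 and Cor. 1]. The substitution into (4b) is the elementary direction of the full-block S-procedure [8], with the multiplier computation of [1, Lemma 2].

The simplification comes from the second application of the lemma. Once the certificate is viewed as a tube, the estimate already proved for the constraints also gives the cost bound. This removes three parts of the original proof:

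- the class-$\mathcal K$ bound on the value function, and with it the interior condition on $\Omega$;
- the ISS analysis, with Young's inequality, its auxiliary constants and its two summations;
- the multiplier characterizations of the uncertainty set and the cited $\mathcal H_2$ analysis theorems.

## 5 Case Study: Probability Levels Below One Half

If $p_j<1/2$, then $c_{j,t}\le0$, and an overestimated covariance loosens the constraint. The following scalar example meets every hypothesis of [1, Thm. 2] and violates (1).

*Setup:* Let $A(\vartheta)=-1/2$, $B(\vartheta)=\vartheta$ and $C=E=1$. Thus $J=(0,1)$, and we take $\hat\vartheta=0$, $\Sigma_\vartheta=1$ and true parameter $\vartheta=0$. Let $x_0\sim\mathcal N(-4,1/4)$, $Q_{\mathrm w}=3/16$ and $Q=R=R_{\mathrm v}=Q_{\mathrm c}=R_{\mathrm c}=1$. The single constraint is $x_t\le1$, with $p_1=\Phi(-1)$.

*Design:* Choose $K=L=A_{\mathrm c}=0$. Then $\mathcal A(\vartheta)=\mathrm{diag}(-1/2,0)$, $\bar W=\mathrm{diag}(1,0)$, $J_\Delta G=0$ and $M(G\xi)=0$.

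- Condition (4) holds with $\mathcal X=4I$, $\Lambda=1$ and $\gamma=2$, since (4b) reduces to $-a_1^2-4a_2^2-b^2<0$.
- Assumption 2 holds with $\mathcal P=I$ and $\rho=1/2$, so $f_1=1$.
- Taking equality in (6) gives $c_{1,t}\le0$ for all $t$, and $c_{1,1}=-\sqrt{17}/4<-1$.
- Assumption 3 holds with $S=2I$ and $\Omega=\{(\xi,\alpha):\|\xi\|+|\alpha|\le1\}$, which contains the origin in its interior.

*Closed loop:* For $T=2$, the plan with $\nu=0$ and $\alpha=0$ has predicted plant states $-4,\,2,\,-1$ and is feasible at $t=0$. The input has no effect on the true plant, so $x_1\sim\mathcal N(2,1/4)$ and

$$
\Pr[x_1\le1]=\Phi(-2)<\Phi(-1)=p_1.
$$

A level $p_j<1/2$ can still be enforced by designing the controller for the level $1/2$, that is, with $c_{j,t}=0$, and applying Theorem 1.

## 6 Conclusion

Under the design conditions of D2PC and initial feasibility, its closed-loop guarantees follow from the shift argument and one comparison lemma. The tube computed by the MPC gives the chance constraints for levels of at least $1/2$, a restriction that cannot be dropped. The constant tube given by the $\mathcal H_2$ certificate gives the cost bound. The argument relies on the optimized input being deterministic, so it does not cover schemes in which measurements enter the optimization, such as [2–4].

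## Appendix A: Correspondence with the Original Formulas

Our $\Sigma_\vartheta$ is $\Sigma_{\vartheta,\delta}$ in [1]. The matrices $\mathcal B_{\mathrm d}$, $\mathcal C_{\mathrm q}$ and $\mathcal C_\epsilon$ there satisfy $\mathcal B_{\mathrm d}\mathcal B_{\mathrm d}^\top=\bar W$, $\mathcal C_{\mathrm q}=J_\Delta G$ and $\mathcal C_\epsilon^\top\mathcal C_\epsilon=Q_\xi$. This turns the hypotheses of [1, Thm. 1] into (4).

The tube growth terms in [1] are $\|(s^\top\otimes I)\Sigma_{\mathrm J}^{1/2}\|$ and $\|\bar\Sigma_{\mathrm J}^{1/2}s\|$, where

$$
\Sigma_{\mathrm J}=(I\otimes\mathcal P^{1/2}\mathcal B_{\mathrm p})J\Sigma_\vartheta J^\top(I\otimes\mathcal P^{1/2}\mathcal B_{\mathrm p})^\top,\qquad\bar\Sigma_{\mathrm J}=\sum_{i=1}^{2n_{\mathrm x}}(I\otimes e_i)^\top\Sigma_{\mathrm J}(I\otimes e_i).
$$

We have $M(s)M(s)^\top=(s^\top\otimes I)\Sigma_{\mathrm J}(s\otimes I)$. The largest eigenvalue of this matrix is the square of the first term. Its trace is the square of the second, because $(s\otimes I)e_i=(I\otimes e_i)s$. The two terms therefore equal $\|M(s)\|$ and $\|M(s)\|_{\mathrm F}$, respectively.
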